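# Weak Submodularity of the Two-Stage Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of two-stage maximization can have submodularity ratio zero, even when all training functions are submodular. We ask how large a ratio can be recovered by changing each of its values by a factor of at most $D$. For training functions with generic submodularity ratio $\gamma$ and curvature $\alpha$, and matroids of large fixed rank on $n$ elements, there are two sharp thresholds,
$$D_1=\frac1{(1-\alpha)\gamma+\alpha(1-e^{-\gamma})},\qquad D_2=\frac1{(1-\alpha)\gamma}.$$
The best guaranteed ratio is $\Theta(1/n)$ below $D_1$, is $(\log n)^{-\Theta(1)}$ between $D_1$ and $D_2$, and is $1$ from $D_2$ on. For matroids of arbitrary rank, every $D>1+1/\gamma$ gives ratio $\Omega(1/\log n)$.

**Keywords:** Two-stage maximization · Weak submodularity · Matroid constraint · Curvature · Generic submodularity ratio

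## 1 Introduction

A set function on an $n$-element ground set $V$ is submodular if the marginal value of an element never grows as the set grows. For monotone submodular functions, the greedy algorithm has ratio $1-1/e$ under a cardinality constraint [19]. Das and Kempe [8] extended this to $1-e^{-\lambda}$ for functions with submodularity ratio $\lambda$, also called $\lambda$-weakly submodular functions. Guarantees under a matroid constraint were given by Chen et al. [7] and recently improved by Fu et al. [13].

Balkanski et al. [3] introduced two-stage maximization as a way to shrink a large ground set. Given training functions $f_1,\dots,f_m$, one looks for a small set $S$ on which the average of their constrained optima, $F(S)$, is large. Stan et al. [20] obtained the ratio $(1-e^{-2})/2$ under a matroid constraint, and Mitrovic et al. [18] treated streaming and distributed models. Chang et al. [6] allowed non-submodular training functions, described by their generic submodularity ratio $\gamma$ [15] and curvature $\alpha$ [4].

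In that model non-submodularity has two sources, the functions $f_i$ and the inner maximization. The parameters measure only the first, and the second can by itself make the submodularity ratio of $F$ zero. It is therefore natural to ask whether $F$ is at least within a constant factor of a weakly submodular function.

Pointwise approximation between classes of set functions is studied in [1,9,11]. The closest result we know concerns XOS functions (maxima of additive functions), which include $F$ when $\gamma=1$. Submodular functions approximate them within $\sqrt n$, up to logarithmic factors, and no better [1]. Weak submodularity is of little help for that class: at any constant factor the ratio may have to be $O(1/n)$ (Remark 1).

Our main contribution is to show that two-stage objectives behave differently, and to locate exactly where the difference begins. Once the factor passes $D_1$, the attainable ratio jumps from $\Theta(1/n)$ to $\Omega(1/\log n)$. It still tends to zero until the factor reaches $D_2$. For arbitrary submodular training functions, $D_1=e/(e-1)$ and $D_2=\infty$. These results are structural, and we do not claim a better approximation algorithm.

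Section 2 contains the preliminaries. Section 3 gives the approximation at the threshold $D_1$, and Sect. 4 gives one whose ratio does not depend on the rank. Section 5 presents the hard instances and the main theorem, and Sect. 6 concludes.

## 2 Preliminaries

We write $f(O|S)=f(S\cup O)-f(S)$ and identify $v$ with $\{v\}$.

**Definition 1.** *For $\gamma\in(0,1]$ and $\alpha\in[0,1]$, the class $\mathcal F(\gamma,\alpha)$ consists of the monotone functions $f$ with $f(\emptyset)=0$ and*
$$(1-\alpha)f(v|X)\le f(v|Y)\le f(v|X)/\gamma\qquad(X\subseteq Y\subseteq V-v).$$

**Definition 2.** *A monotone function $g$ with $g(\emptyset)=0$ is $\lambda$-weakly submodular if $\sum_{v\in O}g(v|S)\ge\lambda\, g(O|S)$ for all $S,O\subseteq V$.*

This property is preserved by nonnegative combinations, by permutations of $V$, and by adding elements that $g$ ignores.

An instance consists of a matroid $(V,\mathcal I)$ and functions $f_1,\dots,f_m\in\mathcal F(\gamma,\alpha)$. Its objective is
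$$F(S)=\frac1m\sum_{i=1}^m\max\{f_i(T):T\subseteq S,\ T\in\mathcal I\}.\tag{2.1}$$

**Definition 3.** *A $D$-surrogate of $F$ is a function $g$ with $F\le g\le DF$. For fixed $\gamma$ and $\alpha$, let $\Lambda_r(n,D)$ be the supremum of all $\lambda\le1$ such that every instance with at most $n$ elements and rank at most $r$ has a $\lambda$-weakly submodular $D$-surrogate.*

Throughout, $\rho=(1-\alpha)\gamma+\alpha(1-e^{-\gamma})=1/D_1$. Note that $\rho\le\gamma$. We write $\mathrm{rk}$ for the rank function and use two standard facts.

**Proposition 1** ([19], [5]). *(a) For weights $u\ge0$, the function $\mathrm{rk}_u(S)=\max\{u(T):T\subseteq S,\ T\in\mathcal I\}$ is monotone and submodular. (b) For bases $T,A$ of a matroid there is a bijection $\pi:T\to A$, fixing each element of $T\cap A$, such that every $A-\pi(v)+v$ is a base.*

To construct surrogates it suffices to treat one term of (2.1). We call it $h$ and its training function $f$. Loops and elements with $f(v)=0$ do not affect $h$, so we delete them. Telescoping Definition 1 then gives, for $S'\subseteq S$,
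$$(1-\alpha)\sum_{v\in T}f(v)\le f(T)\le\frac1\gamma\sum_{v\in T}f(v),\tag{2.2}$$
$$\max_{v\in S}f(v)\le h(S)\le h(S')+\frac1\gamma\sum_{v\in S\setminus S'}f(v).\tag{2.3}$$

**Proposition 2.** *$\Lambda_r(n,D)=1$ for $D\ge D_2$, and $\Lambda_r(n,D)=\Omega(1/n)$ for every fixed $D>1$.*

*Proof.* For the first claim, use $\mathrm{rk}_u$ with $u(v)=f(v)/\gamma$ and apply (2.2). For the second, let $a=(D-1)/n$ and $g(S)=h(S)+a\sum_{v\in S}f(v)$. By (2.3), $g$ is a $D$-surrogate, and $af(v)\le g(v|X)\le(a+1/\gamma)f(v)$ for $v\notin X$. So its ratio is at least $a/(a+1/\gamma)$. ∎

## 3 Objective (2.1) Under a Matroid Constraint

We first approximate $h$ by a minimum of submodular functions, and then smooth the minimum.

### 3.1 Construction

Following [6,21], split $f=\ell+\varphi$, where $\ell(T)=(1-\alpha)\sum_{v\in T}f(v)$. The function $\varphi$ is monotone. It need not have generic submodularity ratio $\gamma$, and we do not assume that it does.

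For $A\in\mathcal I$, let $A_t$ contain each element of $A$ independently with probability $t$. Put $\phi_A(t)=\mathbb E\varphi(A_t)$ and $\omega(t)=e^{\gamma(t-1)}$. With all integrals over $[0,1]$, define
$$u_A(v)=\ell(v)+\int\omega(t)\,\mathbb E\min_{X\subseteq A_t}\varphi(v|X)\,dt,\qquad G_A(S)=\gamma\int\omega\phi_A+\mathrm{rk}_{u_A}(S).$$
Since $0\le u_A(v)\le f(v)$, the function $G_A$ is monotone and submodular, and $G_A(v|S)\le f(v)$.

For $\varepsilon\in(0,1]$, let $p=\lceil 2r\ln(n+1)/\varepsilon\rceil$. Set $g(\emptyset)=0$ and
$$g(S)=\Big(\frac1{|\mathcal I|}\sum_{A\in\mathcal I}G_A(S)^{-p}\Big)^{-1/p}\qquad(S\ne\emptyset).$$

### 3.2 Theoretical Analysis

The first lemma adapts the local search analysis of Filmus and Ward [12], which was extended to curvature in [21] and to the generic submodularity ratio in [17].

**Lemma 1.** *For every $S$, $\ \rho h(S)\le\min_{A\in\mathcal I}G_A(S)\le h(S)$.*

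*Proof.* For $X\subseteq Y$ and any $v$,
$$\gamma\big(\ell(v)+\varphi(v|Y)\big)\le\ell(v)+\varphi(v|X).$$
This is Definition 1 if $v\notin Y$, and is trivial otherwise. Let $T\subseteq S$ attain $h(S)$. For any $R$ we have $f(T)\le\ell(T)+\varphi(R\cup T)$, so telescoping gives
$$\gamma f(T)\le\gamma\varphi(R)+\ell(T)+\sum_{v\in T}\min_{X\subseteq R}\varphi(v|X).$$
Put $R=A_t$, take expectations and integrate against $\omega$. With $\kappa=\int\omega=(1-e^{-\gamma})/\gamma\le1$, we get
$$G_A(S)\ge\gamma\kappa f(T)+(1-\kappa)\ell(T)\ge\rho f(T),$$
since $\ell(T)\ge(1-\alpha)\gamma f(T)$ by (2.2).

For the upper bound, let $A$ be a base of $S$ maximizing $\ell(A)+\int\omega(t)\phi_A(t)\,dt/t$. Let $T$ be a base of $S$ attaining $\mathrm{rk}_{u_A}(S)$, and take $\pi$ from Proposition 1. For $v\in T$ and $a=\pi(v)$, we have $\phi_{A-a+v}(t)-\phi_{A-a}(t)=t\,\mathbb E\varphi(v|A_t-a)$. The choice of $A$ therefore gives
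$$u_A(v)\le\ell(v)+\int\omega\,\mathbb E\varphi(v|A_t-a)\le\ell(a)+\int\omega\,\mathbb E\varphi(a|A_t-a).$$
Sum over $v$, and use $\phi_A'(t)=\sum_{a\in A}\mathbb E\varphi(a|A_t-a)$ and $\omega'=\gamma\omega$. This yields
$$G_A(S)\le\ell(A)+\int(\omega\phi_A)'=f(A)\le h(S).\qquad∎$$

**Theorem 1.** *The function $g/\rho$ is a $(1+\varepsilon)D_1$-surrogate of $h$, and it is $\rho^2/(5p)$-weakly submodular. Hence $\Lambda_r(n,(1+\varepsilon)D_1)=\Omega\big(\varepsilon\rho^2/(r\log n)\big)$.*

*Proof.* Clearly $g$ is monotone. Since $|\mathcal I|^{1/p}\le(n+1)^{r/p}\le1+\varepsilon$, Lemma 1 gives $\rho h\le g\le(1+\varepsilon)h\le2h$. By (2.3), $g(O)\le\frac2{\gamma\rho}\sum_{v\in O}g(v)$, which settles Definition 2 for $S=\emptyset$.

Fix $S\ne\emptyset$. Draw $A$ with probability proportional to $G_A(S)^{-p}$, and let $x(O)=G_A(O|S)/G_A(S)$. Then
$$g(S\cup O)=g(S)\big(\mathbb E(1+x(O))^{-p}\big)^{-1/p}.$$
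By the power mean inequality and the submodularity of $G_A$,
$$g(O|S)\le g(S)\,\mathbb Ex(O)\le\sum_{v\in O}g(S)\,\mathbb Ex(v).$$
It remains to show that $g(v|S)\ge\frac{\rho^2}{5p}\,g(S)\,\mathbb Ex(v)$. Note that $x(v)\le f(v)/(\rho h(S))$.

If $f(v)\le4h(S)/\rho$, then $1+x(v)\le5/\rho^2$. Using $y^{-1/p}\ge1+(1-y)/p$, we obtain
$$\frac{g(v|S)}{g(S)}\ge\frac1p\mathbb E\big[1-(1+x(v))^{-p}\big]\ge\frac1p\mathbb E\frac{x(v)}{1+x(v)}\ge\frac{\rho^2}{5p}\mathbb Ex(v).$$
Otherwise $g(v|S)\ge\rho f(v)-2h(S)\ge\rho f(v)/2$, while $g(S)\,\mathbb Ex(v)\le2f(v)/\rho$. ∎

## 4 Objective (2.1) Under a Matroid of Unbounded Rank

We now remove the factor $r$ by smoothing each scale of marginal values separately, in the spirit of chaining in online learning [14]. Let $\theta=1+1/\gamma$ for a general matroid, and $\theta=1/(1-e^{-\gamma})$ for a cardinality constraint.

### 4.1 Construction

Let $\delta=\varepsilon/20$, $s=\lceil1/\delta\rceil$ and $Q=n/(\gamma\delta)$. We assume for now that $1\le f(v)\le Q^s$ for all $v$. The proof of Theorem 2 removes this assumption.

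Put $\tau_0=Q^s/\gamma$, which bounds every marginal value of $f$, and $\tau_j=\tau_0(1+\delta)^{-j}$. Choose $J$ so that $\tau_J$ is below every positive marginal value. Let $\Delta_j=\tau_{j-1}-\tau_j$ for $1\le j<J$, and $\Delta_J=\tau_{J-1}$. Then $\sum_{i\ge j}\Delta_i=\tau_{j-1}$.

For a sequence $\mathbf B=(B_1,\dots,B_J)$ of subsets of $V$, let $A_j=B_1\cup\dots\cup B_j$ and
$$x_j(S)=\frac{\Delta_j}\gamma\,\mathrm{rk}\{v\in S:f(v|A_j)>\tau_j\},\qquad H_{\mathbf B}(S)=f(A_J)+\sum_{j=1}^Jx_j(S).$$
Each $x_j$ is monotone and submodular, has marginal values at most $\Delta_j/\gamma$, and depends only on $B_1,\dots,B_j$.

Now let each element belong to each $B_j$ independently with probability $b=\delta/(2n\tau_0)$. Put $K=\delta^{-1}\ln(1/b)$ and $\eta_j=K/\tau_j$. For a function $Y$ of $B_1,\dots,B_j$, define the soft minimum
$$\mathcal E_jY=-\eta_j^{-1}\ln\mathbb E\big[e^{-\eta_jY}\mid B_1,\dots,B_{j-1}\big].$$
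Finally, let $\tilde g(S)=\mathcal E_1\cdots\mathcal E_JH_{\mathbf B}(S)$ and $g=\tilde g-\tilde g(\emptyset)$. Both functions are monotone.

### 4.2 Theoretical Analysis

**Lemma 2.** *We have $H_{\mathbf B}\ge h$ for every $\mathbf B$. For every $S$, some $\mathbf B$ satisfies $H_{\mathbf B}(S)\le(1+\delta)\theta h(S)$ and $\sum_j\tau_j|B_j|\le h(S)$.*

*Proof.* Let $w(v)=\min_jf(v|A_j)$. It is either $0$ or in $(\tau_J,\tau_0]$, so $w(v)\le\sum_j\Delta_j\mathbf 1[w(v)>\tau_j]$. For independent $T\subseteq S$ it follows that
$$f(T)\le f(A_J)+w(T)/\gamma\le H_{\mathbf B}(S).$$

For the second claim we use the threshold greedy rule (cf. [2]). Start from the empty set. In round $j=1,\dots,J$, keep adding elements of $S$ that preserve independence and have marginal value above $\tau_j$, until none remains. Let $B_j$ be the set added in round $j$. Then $\sum_j\tau_j|B_j|\le f(A_J)\le h(S)$. Every element counted in $x_j(S)$ is spanned by $A_j$, so
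$$\sum_jx_j(S)\le\frac1\gamma\sum_j\Delta_j|A_j|=\frac1\gamma\sum_j\tau_{j-1}|B_j|\le\frac{1+\delta}\gamma h(S).$$
This proves the claim for a general matroid.

Consider the constraint $|T|\le r$. If fewer than $r$ elements are added, all $x_j(S)$ vanish and we are done. Otherwise let $v_1,\dots,v_r$ be the added elements in order, and let $a_i=f(\{v_1,\dots,v_i\})$. Choose $0\le i<r$ minimizing $a_i+\frac r\gamma(a_{i+1}-a_i)$, and call the minimum $M$. Then $M-a_{t+1}\le(1-\gamma/r)(M-a_t)$ for all $t<r$, so $M\le\theta a_r\le\theta h(S)$.

Suppose $v_{i+1}\in B_j$, and delete $v_{i+1},\dots,v_r$ from $\mathbf B$. The terms $x_1(S),\dots,x_{j-1}(S)$ vanish. The others sum to at most $r\tau_{j-1}/\gamma\le(1+\delta)\frac r\gamma(a_{i+1}-a_i)$. Hence the shortened sequence has $H_{\mathbf B}(S)\le(1+\delta)M$. ∎

**Lemma 3.** *$(1-\delta)h\le g\le(1+3\delta)\theta h$.*

*Proof.* Lemma 2 gives $\tilde g\ge h$. For any set $B$ we have $\ln(1/\Pr[B_j=B])\le|B|\ln(1/b)+2nb$. In each expectation keep only the outcome given by Lemma 2. Since $\sum_{j\ge1}\tau_j\le\tau_0/\delta$ and $1/K\le\delta$,
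$$\tilde g(S)\le H_{\mathbf B}(S)+\sum_j\frac{\tau_j}K\Big(|B_j|\ln\frac1b+2nb\Big)\le(1+\delta)\theta h(S)+\delta h(S)+\delta.$$
In particular $0\le\tilde g(\emptyset)\le\delta$. The lemma follows because $h(S)\ge1$ for $S\neq\emptyset$. ∎

**Lemma 4.** *The function $g$ is $\gamma\delta/(16K)$-weakly submodular.*

*Proof.* Fix $S$, and put $Y_J=H_{\mathbf B}(S)$ and $Y_{j-1}=\mathcal E_jY_j$. Define a new law of $\mathbf B$ by multiplying the conditional probabilities of $B_j$ by $e^{-\eta_j(Y_j-Y_{j-1})}$. Under this law, write $\mathcal E_j^*$ for the soft minimum and $\mathbb E_i^*$ for the expectation given $B_1,\dots,B_i$. Then $\mathcal E_j(Y_j+Z)=Y_{j-1}+\mathcal E_j^*Z$. By Jensen's inequality and submodularity,
$$g(O|S)=\mathcal E_1^*\cdots\mathcal E_J^*H_{\mathbf B}(O|S)\le\sum_{v\in O}\mathbb E_0^*H_{\mathbf B}(v|S).\tag{4.1}$$

Fix $v$, and let $y_j=x_j(v|S)$ and $\sigma=\gamma\delta/(8K)\le 1$. For $i\le j$ put
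$$c_{ij}=1-\frac{\sigma\tau_{j-1}}\gamma\sum_{k=i+1}^j\eta_k.$$
Since $\tau_{j-1}\sum_{k\le j}\eta_k\le4K/\delta$, we have $1/2\le c_{ij}\le1$. We show by downward induction on $i$ that
$$\mathcal E_{i+1}^*\cdots\mathcal E_J^*\Big(\sigma\sum_{j>i}y_j\Big)\ge\sigma\sum_{j>i}c_{ij}\,\mathbb E_i^*y_j.\tag{4.2}$$
The case $i=J$ is empty. Assume (4.2) for $i\ge1$. For $j\ge i$ let $z_j=\sigma c_{ij}\mathbb E_i^*y_j\in[0,\sigma\Delta_j/\gamma]$, and let $Z=\sum_{j\ge i}z_j$. As $y_i$ depends only on $B_1,\dots,B_i$, the left side of (4.2) for $i-1$ is at least $\mathcal E_i^*Z$. Moreover,
$$\frac{Z^2}2\le\sum_{j\ge i}z_j\sum_{k\ge j}z_k\le\sum_{j\ge i}z_j\frac{\sigma\tau_{j-1}}\gamma.$$
The inequalities $-\ln y\ge1-y$ and $1-e^{-z}\ge z-z^2/2$ now give
$$\mathcal E_i^*Z\ge\mathbb E_{i-1}^*\Big[Z-\frac{\eta_iZ^2}2\Big]\ge\sigma\sum_{j\ge i}c_{ij}\Big(1-\frac{\sigma\eta_i\tau_{j-1}}\gamma\Big)\mathbb E_{i-1}^*y_j\ge\sigma\sum_{j\ge i}c_{i-1,j}\,\mathbb E_{i-1}^*y_j.$$
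This proves (4.2). Since $H_{\mathbf B}(v|S)\ge\sigma\sum_jy_j$, the case $i=0$ yields $g(v|S)\ge\frac\sigma2\mathbb E_0^*H_{\mathbf B}(v|S)$. Combine this with (4.1). ∎

**Theorem 2.** *For every $\varepsilon\in(0,1]$ and every instance, of any rank, $F$ has a $(1+\varepsilon)\theta$-surrogate that is $\lambda$-weakly submodular with*
$$\lambda=\Omega\Big(\frac{\gamma\varepsilon^3}{\log(2n/(\gamma\varepsilon))}\Big).$$

*Proof.* For $t\in\mathbb Z$ let $W_t=\{v:Q^t\le f(v)<Q^{t+s}\}$. Every element lies in exactly $s$ of these windows. Put $\hat h(S)=\frac1s\sum_th(S\cap W_t)$.

Suppose $\max_{v\in S}f(v)\in[Q^a,Q^{a+1})$. Call $v\in S$ light if $f(v)<Q^{a-1}$, and heavy otherwise. The sum of $f(v)/\gamma$ over the light elements is at most $\delta h(S)$. At least $s-1$ windows contain all heavy elements, and at most $s+1$ contain any. By (2.3),
$$(1-\delta)^2h\le\hat h\le(1+2\delta)h.$$
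After rescaling, Lemmas 3 and 4 apply in each window. Replacing each term of $\hat h$ by the resulting function gives a $\gamma\delta/(16K)$-weakly submodular function between $(1-\delta)^3h$ and $(1+2\delta)(1+3\delta)\theta h$. Divide it by $(1-\delta)^3$, and note that $K=O(\delta^{-2}\log Q)$. ∎

## 5 Hard Instances for Objective (2.1)

All instances in this section have one training function and the constraint $|T|\le r$, where $r\ge2$.

### 5.1 Construction

We average over symmetric configurations, as Immorlica et al. [16] do for cost sharing. Weak submodularity enters only through the following lemma.

**Lemma 5.** *Let $g$ be $\lambda$-weakly submodular, let $O\subseteq V$, and let $0=a_0\le\dots\le a_L$. Suppose that for each $0\le j<L$ some set $B$ has $g(B)=a_j$ and $g(B+v)=a_{j+1}$ for all $v\in O$. Then $g(O)\le\big(1+\frac{|O|}{\lambda L}\big)a_L$.*

*Proof.* Average $g(O)\le g(B\cup O)\le a_L+\frac{|O|}\lambda(a_{j+1}-a_j)$ over $j$. ∎

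One application suffices below $D_1$. Above $D_1$ we iterate the lemma in a pseudometric space, doubling distances at each step. Call a set *tight* if its diameter is at most $1$.

**Lemma 6.** *Fix $r$, an integer $J\ge1$ and $\eta\in(0,1]$. For each $\lambda\in(0,1]$ there is a pseudometric space $V$ with $\log|V|=O(\lambda^{-J(J+1)})$, partitioned into blocks of $r$ points at mutual distance $2^J$, such that every $\lambda$-weakly submodular $g$ satisfies*
$$\min_{P\text{ a block}}g(P)\le(1+\eta)\max_{S\text{ tight}}g(S).$$

*Proof.* Let $a=\lceil2J/(\lambda\eta)\rceil$, $L_J=r$ and $w_J=1$. For $0\le t<J$ let $L_t=aL_{t+1}$ and $w_t=L_{t+1}w_{t+1}$. Put $N=L_0w_0\le(ra^J)^{J+1}$. Then $L_tw_t\le N$ for all $t$.

The points are the triples $(x,C,i)$ with $x\in(\mathbb Z/2^{J+1}\mathbb Z)^N$, $C\subseteq[N]$, $|C|=r$ and $i\in C$. Their number is as claimed. The distance between two points is the largest cyclic distance between corresponding coordinates of their vectors $x$. With $e_i$ the unit vectors, the blocks are the sets $\{(z+2^Je_i,C,i):i\in C\}$.

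Let $\Gamma$ be the group generated by translations of $x$, sign changes of coordinates of $x$, and permutations of $[N]$ acting on all three components. It preserves distances and permutes the blocks. So we may replace $g$ by its average over $\Gamma$.

For $t<J$, a *$t$-sunflower* of size $j$ with center $z$ is a set
$$\{(z+2^tu_k,C_k,i_k):1\le k\le j\},$$
where the vectors $u_k\in\{0,\pm1\}^N$ have disjoint supports of size $w_t$, and $C_k\subseteq\operatorname{supp}u_k$. The group $\Gamma$ is transitive on the $t$-sunflowers of each size. So their value under $g$ is a nondecreasing function of the size. Let $b_t$ be this value at size $L_t$, and let $b_J$ be the value of a block.

Let $O=\{(z+2^{t+1}u_k,C_k,i_k)\}_k$ be a $(t+1)$-sunflower of size $L_{t+1}$, or a block if $t+1=J$. In both cases the union $W$ of the supports has size $w_t$ and contains every $C_k$. With $z'=z+2^t\sum_ku_k$, we have
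$$z+2^{t+1}u_k=z'+2^t\Big(u_k-\sum_{l\ne k}u_l\Big),$$
and the vector in parentheses has entries in $\{0,\pm1\}$ and support $W$.

For $j<L_t$, choose a $t$-sunflower $B$ of size $j$ with center $z'$ whose supports avoid $W$. For every $v\in O$, the set $B+v$ is then a $t$-sunflower of size $j+1$. Lemma 5 gives $b_{t+1}\le(1+\frac1{\lambda a})b_t$. Thus $b_J\le e^{\eta/2}b_0\le(1+\eta)b_0$, and $0$-sunflowers are tight. ∎

We next turn distances into a submodular function. The idea is related to the theorem of Deza and Maehara [10] that a small power of any metric on few points is Euclidean.

**Lemma 7.** *For every $r$ and $\varepsilon\in(0,1)$ there is $J$ with the following property. Every finite pseudometric space carries a monotone submodular function $c$, with $c(\emptyset)=0$ and $c(v)=1$ for all $v$, such that for $|T|\le r$:*

*(a) $c(T)\le1+\varepsilon$ if $T$ is tight;*

*(b) $c(T)\ge|T|-\varepsilon$ if the points of $T$ have mutual distances at least $2^J$.*

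*Proof.* Let $\delta=\varepsilon/r$, $K=\lceil2r/\delta\rceil+1$ and $J=\lceil2K^4/\delta\rceil$. Let $c_j(S)$ be the number of components of the graph on $S$ that joins points at distance at most $2^j$. For $|S|\le K$ put
$$c'(S)=\frac{1-\delta}J\sum_{j=0}^{J-1}c_j(S)+\delta\Big(|S|-\frac{|S|(|S|-1)}{4K}\Big).$$
The last term has first differences at least $\delta/2$ and second differences $-\delta/(2K)$.

Fix $W$ with $|W|\le K$. For all but at most $K^2/2$ indices $j$, no distance in $W$ lies in $(2^j,2^{j+1}]$. For such $j$, being within distance $2^j$ is an equivalence relation on $W$. Then $c_j$ counts the classes met, so it is monotone and submodular on $2^W$. The remaining indices contribute at most $K^3/J\le\delta/(2K)$ in absolute value to any first or second difference. Hence $c'$ is monotone and submodular on $2^W$.

Set $c(S)=\min\{c'(S),r\}$ for $|S|\le K$, and $c(S)=r$ otherwise. As $c'(S)\ge\delta|S|/2$, we have $c(S)=r$ whenever $|S|\ge K-1$. Each inequality $c(v|X)\ge0$ or $c(v|X)\ge c(v|X+u)$ therefore either involves at most $K$ points, or involves only sets of value $r$. So $c$ is monotone and submodular. Finally, all $c_j(T)$ are at most $1$ in (a) and equal to $|T|$ in (b). ∎

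### 5.2 Theoretical Analysis

**Theorem 3.** *If $1<D<D_1$, then $\Lambda_r(n,D)=O(1/n)$ for some $r$.*

*Proof.* Take $L=\lfloor n/r\rfloor$ disjoint blocks of size $r$. Let $R=1+(r-1)/\gamma$, $\psi(0)=0$, and $\psi(j)=(1+(j-1)/\gamma)/R$ for $1\le j\le r$. Define
$$f(S)=(1-\alpha)\sum_P\psi(|S\cap P|)+\alpha\Big(1-\prod_P\big(1-\psi(|S\cap P|)\big)\Big).$$
The marginal value of $v\in P\setminus S$ is the product of an increment of $\psi$ and the factor $1-\alpha+\alpha\prod_{P'\ne P}(1-\psi(|S\cap P'|))$. As $S$ grows, the first is nondecreasing within $[1/R,1/(\gamma R)]$, and the second is nonincreasing within $[1-\alpha,1]$. So $f\in\mathcal F(\gamma,\alpha)$.

A block has $F=1$. A set meeting each block at most once has
$$F\le\rho_r:=(1-\alpha)r/R+\alpha\big(1-(1-1/R)^r\big).$$
Since $\rho_r\to\rho$, we can fix $r$ with $D\rho_r<1$.

Given a $\lambda$-weakly submodular $D$-surrogate, average it over the permutations that preserve the partition. Apply Lemma 5 with $O$ a block and $B$ consisting of one element from each of $j$ other blocks. This gives $1\le(1+\frac r{\lambda L})D\rho_r$, so $\lambda=O(1/n)$. ∎

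*Remark 1.* For $L>r$, the function $F$ in this instance has submodularity ratio zero, as one sees by taking $|B|=r$. The same averaging applies to the XOS function $\max_P|S\cap P|$ with $r>D$, and forces $\lambda=O(1/n)$ for every constant $D$.

**Theorem 4.** *If $\alpha>0$ and $1<D<D_2$, then $\Lambda_r(n,D)=O((\log n)^{-\zeta})$ for some $r$ and some $\zeta>0$.*

*Proof.* Given $r$ and $\varepsilon$, take $J$ from Lemma 7, a space from Lemma 6, and the function $c$ on it. We find $r,\varepsilon,\eta$, independent of $\lambda$, and $f\in\mathcal F(\gamma,\alpha)$ such that
$$f(P)>(1+\eta)Df(T)\quad\text{for every block $P$ and tight $T$ with }|T|\le r.\tag{5.1}$$
By Lemma 6 this instance has no $\lambda$-weakly submodular $D$-surrogate. The size bound then proves the theorem with $\zeta=1/(J(J+1))$.

If $\gamma=1$ or $\alpha=1$, take $f(S)=(1-\alpha)|S|+\alpha c(S)$, which lies in $\mathcal F(1,\alpha)\subseteq\mathcal F(\gamma,\alpha)$. Then $f(P)\ge r-1$ and $f(T)\le(1-\alpha)r+2$. The quotient tends to $D_2$ as $r\to\infty$, which gives (5.1).

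Otherwise choose $1-\alpha<\beta<1<\mu<1/\gamma$ with $\mu/\beta>D$, and a large number $M$. Let $\bar c$ be the multilinear extension of $c$, and let $P_u$ be the block of $u$. Define
$$\psi(j)=1+(\mu-1)\min\Big\{1,\frac{\ln j}M\Big\},\qquad\chi(u,S)=\beta+\frac{1-\beta}M\int_{e^{-M}}^1\partial_u\bar c(t\mathbf 1_S)\frac{dt}t,$$
$$f(S)=\sum_{u\in S}\psi(|S\cap P_u|)\,\chi(u,S).$$
The function $\chi(u,\cdot)$ is nonincreasing with values in $[\beta,1]$, and does not depend on whether $u\in S$. For $v\notin X$, multilinearity gives
$$\sum_{u\in X}\big(\chi(u,X)-\chi(u,X+v)\big)=-\frac{1-\beta}M\int_{e^{-M}}^1\frac d{dt}\partial_v\bar c(t\mathbf 1_X)\,dt\le\frac1M.$$
Also $0\le j(\psi(j+1)-\psi(j))\le\mu/M$. So adding $v$ raises the old summands through $\psi$ by at most $\mu/M$ in total, and lowers them through $\chi$ by at most $\mu/M$. Hence
$$\big|f(v|X)-\psi(|X\cap P_v|+1)\,\chi(v,X)\big|\le\mu/M.$$
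The product here is at least $\beta$, and enlarging $X$ multiplies it by a factor in $[\beta,\mu]$. Thus $f\in\mathcal F(\gamma,\alpha)$ once $M$ is large in terms of $\alpha,\beta,\gamma,\mu$. Fix such an $M$ and let $r\ge e^M$.

Inside a block, all marginal values of $c$ are at least $1-\varepsilon$ by Lemma 7(b). So $f(P)\ge\mu(1-\varepsilon)r$.

A tight set $T$ of size $k\le r$ meets each block at most once. By Lemma 7(a), $\partial_u\bar c(t\mathbf 1_T)\le\varepsilon+(1-t)^{k-1}$ for $u\in T$. Since $k(1-t)^{k-1}\le1/t$, we get $f(T)\le(\beta+\varepsilon)r+e^M$. Now (5.1) holds for small $\varepsilon,\eta$ and large $r$. ∎

Since $\Lambda_r$ is nonincreasing in $r$, Proposition 2 and Theorems 1, 3 and 4 combine to give our main result. For $\alpha=0$ we have $D_1=D_2$, and the middle range is empty.

**Theorem 5.** *Fix $\gamma\in(0,1]$, $\alpha\in[0,1]$ and $D>1$. For every sufficiently large fixed $r$, as $n\to\infty$,*
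$$\Lambda_r(n,D)=\begin{cases}\Theta(1/n)&\text{if }D<D_1,\\(\log n)^{-\Theta(1)}&\text{if }D_1<D<D_2,\\1&\text{if }D\ge D_2.\end{cases}$$

By Theorem 2, no bound on the rank is needed when $D>1+1/\gamma$, or when $\alpha=1$ and the constraint is a cardinality constraint.

## 6 Conclusion

The inner maximization can destroy the submodularity ratio of a two-stage objective. A constant-factor change of its values restores a ratio of order $1/\log n$, and for large fixed rank the parameters $\gamma$ and $\alpha$ determine the threshold factor exactly. We have not determined the exponent of $\log n$ in the middle range, or the behavior at $D=D_1$. For general matroids of unbounded rank and arbitrary submodular training functions, our bounds place the first threshold between $e/(e-1)$ and $2$. It is also open whether a surrogate as in Theorem 2 can be evaluated in polynomial time.
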